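# Anomalous finite-size scaling of fluctuation and synchrony in excitatory neuron ensembles with correlated inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When one input is presented repeatedly to $N$ neurons, the trial-to-trial variance of their population rate is usually expected to fall as $1/N$. We determine its exponent, without a moment closure, in Hasegawa's rate-code model with additive and multiplicative noise. We assume all-to-all excitatory coupling of any strength, a bounded, monotone, piecewise smooth gain, and mean-square contracting neurons with smooth coefficients of bounded slope. The input contains a common white noise, which is frozen across trials.

For constant input statistics, the variance averaged over a time window of length $\log^2N$ is $N^{-\theta+o(1)}$, with $\theta=\min(1,\kappa/2)$. Here $\kappa$ is the tail exponent for the amplification of small perturbations in the infinite ensemble. We prove that $\kappa>1$. Thus $\theta>1/2$, and the mean absolute error of mean-field theory is $O(N^{-1/2})$ for all time, even in multistable ensembles. If the ensemble with uncorrelated input has a stationary state with loop gain above one, then $\theta\to1/2$ as the input synchrony tends to zero. For affine drift we give a variational formula for $\kappa$ and show that every $\theta\in(1/2,1]$ occurs.

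## 1 Introduction

A basic question about population codes is how quickly their accuracy improves with the number of neurons. Averaging over $N$ independent neurons divides the variance by $N$, while correlations of fixed size leave a variance of order one [2]. Network theory accordingly distinguishes asynchronous states, with correlations of order $1/N$, from synchronous states. Intermediate behavior is associated with bifurcation points [3].

Part of an observed correlation is locked to the input. This part can be removed by presenting the same fluctuating input on every trial, as in studies of reliability [4,5]. The remainder measures how well a finite population reproduces its own response.

Hasegawa [1] asked how finite ensembles convey three attributes of their input: its mean, fluctuation and synchrony. He studied a rate-code model by the augmented moment method (AMM), in which private noise enters the variance of the population rate through terms proportional to $1/N$. The AMM expands about one mean trajectory. Synchronous input, however, moves the whole population, and can carry it through states where excitation amplifies small errors.

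Our purpose is to find the finite-size law when these excursions are included. Under hypotheses (H1)–(H3) below, which require excitatory coupling, a bounded monotone gain and contracting single neurons, we prove three things.

1. Any nonzero input synchrony makes the finite ensemble follow the infinite one for all time, with mean absolute error $O(N^{-1/2})$. All three input signals may vary in time, provided that the fluctuation is bounded and its common part is bounded below.
2. For constant inputs, the time-averaged trial-to-trial variance has an exact exponent $\theta\in(1/2,1]$, determined by the infinite ensemble.
3. Every value in this range occurs, and $\theta<1$ needs no tuning to a bifurcation. It holds at all sufficiently weak input synchrony whenever there is an unstable stationary state with loop gain above one.

Section 2 gives the model and the general theorems, and Sec. 3 evaluates the exponent. Earlier work is compared in Sec. 4, and Sec. 5 concludes. The proofs are in Appendices A–D.

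## 2 Formulation

### 2.1 Adopted model

We use the model in the form given in Appendix A of [1]:

$$dr_i=[F(r_i)+H(wR_i+\mu_I)]\,dt+\alpha G(r_i)\circ dW_i+\sigma\,dB_i+\sqrt\zeta\,dB_0, \tag{1}$$

$$R_i=\frac1{N-1}\sum_{j\ne i}r_j,\qquad \sigma^2=\beta^2+\gamma_I(1-S_I),\qquad \zeta=\gamma_IS_I .$$

All the Brownian motions are independent. We call $W_i,B_i$ private noises and $B_0$ the common noise. The constants $\alpha$ and $\beta$ are the strengths of multiplicative and additive noise. The input has mean $\mu_I$, fluctuation $\gamma_I$ and synchrony $S_I\in[0,1]$.

For the Itô form of Eq. (1), put

$$b=F+\tfrac12\alpha^2GG',\qquad \Sigma=\alpha G,\qquad \Phi(m)=H(wm+\mu_I).$$

We assume the following throughout.

**(H1)** The derivatives $b'$ and $\Sigma'$ are bounded and Lipschitz, and $\sup(b'+\frac12\Sigma'^2)<0$.

**(H2)** We have $w\ge0$, and $H:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz. Outside a finite set of *kinks*, $H'$ exists and is Lipschitz on each remaining interval.

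**(H3)** We have $\beta>0$. The initial rates are i.i.d., independent of the noises, and have a finite third moment. The *input class* is one of two kinds:

- a single constant input with $\zeta>0$;
- all deterministic measurable inputs with $\gamma_I(t)\le\gamma_{\max}$ and $\zeta(t)\ge\zeta_{\min}>0$.

The principal model of [1] is

$$F(r)=-\lambda r,\qquad G(r)=r,\qquad H(u)=\frac{\max(u,0)}{\sqrt{1+u^2}}. \tag{2}$$

It satisfies (H1) and (H2) when $\alpha^2<\lambda$ and $w\ge0$.

### 2.2 Trial-to-trial fluctuation and synchrony

The path of $B_0$ is the same on every trial. We write $\langle\cdot\rangle$ for the trial average, which is the conditional expectation given $B_0$, and $\mathbb E$ for the full expectation. With $R=N^{-1}\sum_ir_i$, define

$$\rho_N(t)=\mathbb E(R-\langle R\rangle)^2,\qquad \gamma_N(t)=\mathbb E(r_1-\langle r_1\rangle)^2,\qquad S_N(t)=\frac{N\rho_N/\gamma_N-1}{N-1}.$$

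These are the global fluctuation, local fluctuation and synchronization ratio of [1], with the input-locked part removed. In particular, $S_N$ is the noise correlation coefficient of two neurons.

### 2.3 Infinite ensemble and amplification exponent

The infinite ensemble is described by

$$dr=[b(r)+\Phi(\mu)]\,dt+\Sigma(r)\,dW+\sigma\,dB+\sqrt\zeta\,dB_0,\qquad \mu=\langle r\rangle. \tag{3}$$

Let $\nu_t$ be the law of $r(t)$ given $B_0$, and let $\nu_t^N$ be the empirical distribution of the $r_i(t)$. We write $d$ for the Wasserstein distance of order one, and $|\nu|=\int|r|\,\nu(dr)$.

Subtracting the integrated common noise from $r$ gives a McKean–Vlasov equation with Lipschitz coefficients [6]. Hence Eq. (3) defines a flow on laws of finite second moment, for every continuous path of that noise.

An infinitesimal perturbation $\xi$ obeys

$$d\xi=[b'(r)\xi+\Phi'(\mu)Y]\,dt+\Sigma'(r)\xi\,dW,\qquad Y=\langle\xi\rangle, \tag{4}$$

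where we set $\Phi'=0$ at kinks. By *initial data* we mean a square-integrable pair $(r(0),\xi(0))$, independent of the noises, with $\xi(0)\ge0$ and $Y(0)=1$. The *amplification exponent* is

$$\kappa=\sup\Big\{p>0:\ \sup\ e^{-|\nu_0|}\,\mathbb E\sup_{t\ge0}Y(t)^p<\infty\Big\}. \tag{5}$$

The unlabelled supremum inside the braces runs over all initial data and all inputs in the class. The weight $e^{-|\nu_0|}$ discounts very remote initial states. The value $\kappa=\infty$ is allowed.

### 2.4 Finite-size laws

Let the finite and infinite ensembles have the same initial law and the same common noise.

**Theorem 1.** *Under (H1)–(H3), $\kappa>1$. For every $p\in[1,2]$ with $p<\kappa$ there is a constant $C$ such that*

$$\mathbb E\,d(\nu^N_t,\nu_t)^p\le CN^{-p/2},\qquad \rho_N(t)\le CN^{-p/2}$$

*for all $N\ge2$, all $t\ge0$ and all inputs in the class. In particular, $\mathbb E|R(t)-\mu(t)|\le CN^{-1/2}$.*

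The restriction $p<\kappa$ is sharp in the following sense.

**Theorem 2.** *Assume (H1)–(H3) with a constant input, and put $\theta=\min(1,\kappa/2)$ and $T=\log^2N$. As $N\to\infty$, uniformly in $t_0\ge1$,*

$$\frac1T\int_{t_0}^{t_0+T}\rho_N(t)\,dt=N^{-\theta+o(1)}. \tag{6}$$

*If $\kappa<2$, Eq. (6) also holds with $S_N$ in place of $\rho_N$. If $\kappa>2$, then $c/N\le\rho_N(t)\le C/N$ for all $t\ge1$, with $c>0$.*

The proofs are in Appendices B and C, and the mechanism is as follows. Private noise perturbs the population by about $N^{-1/2}$. With probability about $N^{-\kappa/2}$, the common input amplifies this perturbation to nearly macroscopic size. These events dominate the variance when $\kappa<2$.

The bound $\kappa>1$ has two sources. Common noise makes the averaged response $\mathbb EY$ decay. Excitation keeps $Y$ positive, so this decay cannot be due to cancellation.

## 3 Model calculations

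### 3.1 Weakly synchronous inputs

Take constant inputs with $\gamma_I>0$. Suppose that for $S_I=0$, Eq. (3) has a stationary law $\nu^\circ$ whose mean $m^\circ$ is not a kink of $\Phi$. Along the stationary neuron $r^\circ$, solve

$$dJ=b'(r^\circ)J\,dt+\Sigma'(r^\circ)J\,dW,\qquad J(0)=1.$$

Then $k^\circ(t)=\mathbb EJ(t)$ is the impulse response without feedback. The *loop gain* of the state is $\Phi'(m^\circ)\int_0^\infty k^\circ(t)\,dt$.

**Theorem 3.** *Assume (H1), (H2) and $\beta>0$. Suppose that such a stationary state has loop gain greater than one. As $S_I\downarrow0$ with the other parameters fixed, $\kappa\to1$ and $\theta\to1/2$.*

The unstable state need not be near the states where the ensemble spends most of its time. For the model (2), the loop gain is $wH'/(\lambda-\alpha^2/2)$. The hypothesis then says that some stationary state strictly violates the stability condition for the mean found in [1].

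### 3.2 Affine drift

For affine $b$, the mean $\mu$ is a one-dimensional diffusion, and the exponent can be calculated.

**Theorem 4.** *Assume (H1)–(H3) with a constant input and $b(r)=b_0-\lambda_1r$. Put $v=b+\Phi$. Then*

$$\kappa=\frac12+\inf_\psi\frac{\int(\zeta\psi'^2+\zeta^{-1}v^2\psi^2)\,dm}{2\int v'\psi^2\,dm}. \tag{7}$$

*The infimum is over smooth compactly supported $\psi$ with positive denominator, and $\inf\emptyset=\infty$. The exponent is finite exactly when $\Phi'>\lambda_1$ on some interval, and it is then continuous in $\zeta$. In all cases $\kappa\ge\frac12+2\lambda_1\zeta$.*

Theorems 3 and 4 are proved in Appendix D. In the model (2) we have $\lambda_1=\lambda-\alpha^2/2$ and $\sup H'=1$.

**A. Weak coupling.** If $w\le\lambda_1$, then $\kappa=\infty$ and the $1/N$ law holds. This covers the values $\lambda=1$, $\alpha=0.1$, $w=0.5$ used in [1].

**B. Strong coupling.** Take $\lambda=1$, $0\le\alpha<1$, $w=4$ and $\mu_I=-1$. Then $v(1/4)<0<v(1/2)$, and $v$ is concave between these points. It therefore has a zero with $v'>0$, and Theorem 3 gives $\kappa\to1$ as $\zeta\to0$. By Theorem 4, $\kappa$ is continuous in $\zeta$ and exceeds $2$ when $\zeta>3/(4\lambda_1)$. Hence *this one ensemble realizes every $\theta\in(1/2,1]$ as the input covariance $\zeta$ varies.*

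## 4 Discussion

### 4.1 Relation to previous studies

Convergence to the infinite ensemble on a fixed time interval is classical, including with common noise [6,7]. Without common noise, metastability limits the time for which the approximation holds; Banerjee [8] gives sharp time scales for diffusions on the circle. Long-time results with common noise were obtained in [9–11] for other classes of drifts, under conditions such as convexity, weak coupling or small private noise. Theorem 1 restricts neither the strength of excitation nor the relative sizes of the additive noises. Theorem 2 shows that the usual mean-square rate can fail at long times.

Switching of a neuronal population by correlated input is studied by Wang and Zheng [12] in a reduced mean-field description. Our results concern the difference between trials of a finite population.

Power laws caused by fluctuating amplification are not new. They appear in Kesten's work on random recursions [13], and in the theory of two-point motions of finite-dimensional stochastic flows [14]. Pikovsky [15] and Teramae and Kuramoto [16] described the resulting anomalous sensitivity to weak independent noise. To our knowledge, the sharp law (6) had not been proved for an interacting population. Here the limiting state is a distribution, and in general there is no closed equation for its moments.

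The proofs borrow several ideas. Synchronization by noise in order-preserving systems is developed in [17,18]. Lemma 1 follows the asymptotic coupling method of [19]. Volterra equations for linearized McKean–Vlasov dynamics are used by Cormier [20]. Appendix D uses the control-theoretic device of reflecting an unstable pole.

### 4.2 Scope of the results

Equation (6) determines the exponent but not the prefactor. For weak synchrony, visits to amplifying states may be so rare that the asymptotic regime requires very large $N$. Theorem 3 takes $N\to\infty$ before $S_I\to0$.

Hypothesis (H1) excludes superlinear coefficients such as $G(r)=r^2$. We do not treat inhibition. As in the equations of [1], additive noise can make individual rates negative.

## 5 Conclusion

In the excitatory ensembles considered here, input synchrony sets the exponent with which population size improves the reliability of the mean rate. Any nonzero synchrony keeps the mean absolute error at order $N^{-1/2}$ or below for all time. The trial-to-trial variance can nevertheless decay almost as slowly as $N^{-1/2}$, and the noise correlation then follows the same power law. Whether such exponents can be observed in recordings with frozen inputs is left open.

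## Appendix A: Basic estimates

By (H1), fix $q\in(2,3]$ and $\lambda_0>0$ with

$$b'+\tfrac{q-1}2\Sigma'^2\le-\lambda_0 .$$

Let $L\ge1$ bound $|b'|$, $|\Sigma'|$ and the Lipschitz constant of $\Phi$. Positive constants $c,C$ may change from line to line. They do not depend on $N$, on time, or on the input within its class.

A *driven neuron* solves Eq. (3) with $\Phi(\mu)$ replaced by an adapted process $h$ with $|h|\le2$. Its *drive* is $h\,dt+\sqrt\zeta\,dB_0$.

### A.1 Differences

For two driven neurons with the same noises, variation of constants gives

$$\hat r(t)-r(t)=\tilde J(t,0)[\hat r(0)-r(0)]+\int_0^t\tilde J(t,s)[\hat h(s)-h(s)]\,ds. \tag{A1}$$

Here $d_t\tilde J=\tilde J(\tilde b\,dt+\tilde\Sigma\,dW)$ and $\tilde J(s,s)=1$, where $\tilde b,\tilde\Sigma$ are the secant slopes of $b,\Sigma$ between the two neurons.

Jensen's inequality gives $\tilde b+\frac{q-1}2\tilde\Sigma^2\le-\lambda_0$. Thus $\tilde J>0$ and, conditionally on $B_0$ and the past up to time $s$,

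$$\mathbb E\tilde J(t,s)\ge e^{-L(t-s)},\qquad \|\tilde J(t,s)\|_q\le e^{-\lambda_0(t-s)}. \tag{A2}$$

Secant slopes $\tilde\varphi$ of $\Phi$ lie in $[0,L]$. For ensembles, Eq. (A1) therefore yields linear Volterra equations with nonnegative kernels. This gives *order preservation*: raising initial rates, or adding nonnegative inputs, raises all rates. For finite ensembles the argument is pathwise.

For two infinite ensembles at initial distance $d$, the same equations give

$$d(\nu_t,\hat\nu_t)\le\min\{e^{Lt}d,\ e^{-\lambda_0t}d+1/\lambda_0\}. \tag{A3}$$

Let $J$ be defined like $\tilde J$, using the derivatives $b'(r),\Sigma'(r)$ along one neuron. It also satisfies (A2). Put $\vartheta=|\tilde b-b'(r)|+|\tilde\Sigma-\Sigma'(r)|$, which is bounded. Itô's formula and Young's inequality give

$$\partial_t\langle(\tilde J-J)^2\rangle\le-\lambda_0\langle(\tilde J-J)^2\rangle+C\langle\vartheta^2J^2\rangle .$$

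By Hölder's inequality and (A2),

$$\langle(\tilde J-J)^2(t,s)\rangle\le C\sup_{s\le y\le t}\langle\vartheta(y)\rangle^{1-2/q}. \tag{A4}$$

This computation uses only the bounds on the slopes. It also holds with $\mathbb E$ in place of $\langle\cdot\rangle$.

Put $k(t,s)=\langle J(t,s)\rangle$ and $\varphi(s)=\Phi'(\mu(s))$. Equation (4) gives $\xi\ge0$, $|Y'|\le LY$, and

$$Y(t)=\langle J(t,s_0)\xi(s_0)\rangle+\int_{s_0}^tk(t,s)\varphi(s)Y(s)\,ds. \tag{A5}$$

Almost surely, $Y(t)$ is the derivative of $\mu(t)$ in the initial direction $\xi(0)$. To see this, note that

$$d\mu=[\langle b(r)\rangle+\Phi(\mu)]\,dt+\sqrt\zeta\,dB_0 .$$

By Girsanov's theorem and localization, $\mu(t)$ has a density for $t>0$. The time spent at kinks is therefore zero. The difference quotients satisfy (A5) with secant slopes, and they converge by (A4), dominated convergence and Gronwall's inequality.

### A.2 Moments

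Define

$$O_t=\int_0^te^{-(t-s)}\sqrt\zeta\,dB_0,\qquad \Gamma_t=C\Big(1+\sup_{s\le t}e^{-\lambda_0(t-s)/4}|O_s|\Big).$$

The supremum of $\Gamma$ over a unit interval has Gaussian tails, uniformly in the interval.

Let $r$ be a driven neuron. Let $r^*$ have the same initial value and private noises, but zero drive. For $1\le p\le q$,

$$\langle|r-r^*|^q\rangle^{1/q}\le\Gamma_t,\qquad \langle|r(t)|^p\rangle^{1/p}\le e^{-\lambda_0t}\langle|r(0)|^p\rangle^{1/p}+\Gamma_t. \tag{A6}$$

Indeed, $z=r-r^*-O$ satisfies $dz=[\tilde b(z+O)+h+O]\,dt+\tilde\Sigma(z+O)\,dW$. Hence

$$\partial_t\langle|z|^q\rangle\le-\tfrac12q\lambda_0\langle|z|^q\rangle+C(1+|O|^q),$$

which proves the first bound. The same computation bounds the $q$th moment of an undriven neuron started at zero. Together with (A1), this proves the second.

### A.3 Changes of measure

Shift a Brownian motion by an adapted drift whose integrated square is at most a constant $A$. The Girsanov density $Z$ satisfies $\mathbb EZ^s\le e^{s(s-1)A/2}$ for $s>1$ and for $s<0$. By Hölder's inequality, the probabilities $P_1,P_2$ of any event under the two measures, taken in either order, satisfy

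$$P_1\le C_{A,\varepsilon}P_2^{1-\varepsilon}\qquad(0<\varepsilon<1). \tag{A7}$$

We *force* one infinite ensemble to follow another by giving it the drive of the other. If their initial distance is $d$, their distance at time $t$ is at most $e^{-\lambda_0t}d$.

The forced ensemble, with mean $\tilde\mu$, solves Eq. (3) for the common noise

$$B_0+\int\zeta^{-1/2}[\Phi(\mu)-\Phi(\tilde\mu)]\,dt .$$

This shift has $A\le Cd^2$, however long the forcing lasts.

## Appendix B: Proof of Theorem 1

### B.1 Decay of the averaged response

**Lemma 1.** *For all initial data and all inputs in the class, $\mathbb EY(t)\le Ce^{-ct}$.*

*Proof.* Let $m_t(\nu)=\mathbb E\mu(t)$ for the ensemble started from $\nu$. With a constant $M\ge1$ to be chosen, put

$$\Lambda(t)=\sup\frac{|m_t(\hat\nu)-m_t(\nu)|}{d(\nu,\hat\nu)},\qquad \Omega(t)=\sup\frac{|m_t(\hat\nu)-m_t(\nu)|}{M+d(\nu,\hat\nu)} .$$

The suprema also run over the input class, which is invariant under time shifts. By (A3), both are at most $e^{Lt}$.

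First suppose $d=d(\nu,\hat\nu)\le1/\lambda_0$. Force the second ensemble to follow the first on $[0,T]$, and call the result $\tilde\nu_T$. Girsanov's theorem and the Markov property give

$$m_{t+T}(\hat\nu)-m_{t+T}(\nu)=\mathbb EZ[m_t(\tilde\nu_T)-m_t(\nu_T)]+\mathbb E(Z-1)m_t(\nu_T).$$

The first term has absolute value at most $\Lambda(t)e^{-\lambda_0T}d$.

By (A6), $\nu_T$ is within distance $\Gamma_T$ of a deterministic law. The positive and negative parts of $Z-1$ have equal mass. Pairing them bounds the second term in absolute value by

$$\Omega(t)\big[M\,\mathbb E(Z-1)_++\mathbb E|Z-1|\Gamma_T\big].$$

We have $\mathbb E(Z-1)^2\le Cd^2$. The Paley–Zygmund inequality also gives

$$\mathbb E(Z-1)_+=1-\mathbb E\min(Z,1)\le1-\frac1{8\mathbb EZ^2}.$$

These bounds are uniform in $T$. Fixing $M$ large enough, we obtain

$$|m_{t+T}(\hat\nu)-m_{t+T}(\nu)|\le\Lambda(t)e^{-\lambda_0T}d+\Omega(t)\min\{Cd,(1-c)M\}. \tag{B1}$$

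Mixtures of two laws form a geodesic for $d$. Subdividing it and using (B1) gives, for every $T$,

$$\Lambda(t+T)\le e^{-\lambda_0T}\Lambda(t)+C\Omega(t). \tag{B2}$$

For an arbitrary pair, first run both ensembles with the same common noise for time $T$. By (A3), the geodesic between the resulting laws splits into pieces of lengths at most $1/\lambda_0$ and $e^{-\lambda_0T}d$. Apply (B1) to the first piece and (B2) to the second. This gives

$$\Omega(t+2T)\le(1-c)\Omega(t)+Ce^{-\lambda_0T}[\Lambda(t)+\Omega(t)].$$

Together with (B2) at $2T$, this is a linear recursion for $(\Lambda,\Omega)$. As $T\to\infty$, its matrix tends to a triangular matrix of spectral radius $1-c$. Fixing a large $T$ proves $\Lambda(t)\le Ce^{-ct}$.

Finally, $Y(t)$ is a limit of nonnegative difference quotients. Fatou's lemma gives $\mathbb EY(t)\le\Lambda(t)$. ∎

Let $\tau_x$ be the first time at which $Y=x>1$. Since $|Y'|\le LY$, Lemma 1 implies

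$$\tau_x\ge\frac{\log x}L,\qquad \mathbb P(n\le\tau_x\le n+1)\le\frac{Ce^{-cn}}x. \tag{B3}$$

Summing over $n$ gives $\mathbb P(\tau_x<\infty)\le Cx^{-1-c/L}$. Thus $\kappa>1$.

For $1\le p<\kappa$, interpolation between Lemma 1 and Eq. (5) gives $\mathbb EY(t)^p\le Ce^{|\nu_0|-ct}$.

Now couple two initial laws optimally by $(r,\hat r)$. By order preservation, their later distance is at most the difference of the means started from $\max(r,\hat r)$ and $\min(r,\hat r)$. Integrating the derivative $Y$ along the segment between these two initial values yields

$$\mathbb E\,d(\nu_t,\hat\nu_t)^p\le Ce^{|\nu_0|+|\hat\nu_0|}e^{-ct}d(\nu_0,\hat\nu_0)^p. \tag{B4}$$

For $p=1$, Lemma 1 allows us to omit the factor $e^{|\nu_0|+|\hat\nu_0|}$.

### B.2 Finite ensembles

Let $0=s_0<\dots<s_n=t$ have unit gaps, except that the last may be shorter. Write $\Psi_{s,t}$ for the flow of Eq. (3). Put

$$\nu^{(0)}=\nu_0,\qquad \nu^{(j)}=\Psi_{s_{j-1},s_j}\nu^N_{s_{j-1}},\qquad d_j=d(\nu^N_{s_j},\nu^{(j)}).$$

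We claim that

$$\langle d_j^2\rangle\le C\Gamma_{s_j}^2/N. \tag{B5}$$

Start auxiliary neurons $\bar r_i$ from $r_i(s_{j-1})$. Give them the same private noises and the drive of the infinite ensemble started from $\nu^N_{s_{j-1}}$. Given $B_0$ and the starting configuration, they are independent, and their laws average to the law of that ensemble.

By (A6), the error of their empirical distribution function at $y$ has trial mean square at most $N^{-1}\min\{1,C\Gamma_{s_j}^q|y|^{-q}\}$. This holds throughout the step. The distance $d$ is the $L^1$ distance between distribution functions. Since $q>2$, Minkowski's inequality proves the bound (B5) for the auxiliary neurons. It also covers $j=0$.

Next use (A1), the identity $R_i-R=(R-r_i)/(N-1)$, and Gronwall's inequality over the step. They give $\langle|r_i-\bar r_i|^2\rangle\le C\Gamma_{s_j}^2/N$, which proves (B5).

Each $r_i$ lies between the driven neurons with $h\equiv0$ and $h\equiv1$. These pairs are i.i.d. given $B_0$, and the mean gap within a pair is at most $1/\lambda_0$. Hence

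$$|\nu^N_t|\le C\Gamma_t+e_t,\qquad d(\nu^N_t,\nu_t)\le2/\lambda_0+e_t,\qquad \mathbb Ee_t^2\le C/N, \tag{B6}$$

where $e_t\ge0$ collects their sampling errors.

Put $X_j=\min\{1,d(\Psi_{s_j,t}\nu^N_{s_j},\Psi_{s_j,t}\nu^{(j)})\}$. The event $E_j=\{e_{s_j}>1\text{ or }d_j>1\}$ has probability at most $C/N$. Condition on the past at time $s_j$. Use (B4) outside $E_j$, and its unweighted $p=1$ form on $E_j$. For $p\le2$ with $1\le p<\kappa$,

$$\mathbb EX_j^p\le Ce^{-c(t-s_j)}\Big(\mathbb E\,e^{C\Gamma_{s_j}}d_j^p+\mathbb E\,d_j1_{E_j}\Big)\le Ce^{-c(t-s_j)}N^{-p/2}.$$

The triangle inequality gives $\min\{1,d(\nu^N_t,\nu_t)\}\le\sum_jX_j$. Its $L^p$ norm is therefore at most $CN^{-1/2}$.

By (B6), both the $p$th and the second moments of $d(\nu^N_t,\nu_t)$ are then at most $CN^{-p/2}$. Since $\rho_N\le\mathbb E(R-\mu)^2\le\mathbb E\,d(\nu_t^N,\nu_t)^2$, Theorem 1 follows. ∎

## Appendix C: Proof of Theorem 2

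Theorem 1 gives the upper bounds. By an *offset* we mean a constant added to the drift.

Apply the offset $N^{-1/2}$ to every neuron during $[t-1,t]$. By order preservation and (A2), $\mathbb ER(t)$ increases by at least $cN^{-1/2}$.

The offset is also a shift of the private noises $B_i$, with $A=\sigma^{-2}$. Its density $Z$ is independent of $B_0$. The increase therefore equals $\mathbb E(Z-1)(R-\langle R\rangle)$, which is at most $C\rho_N^{1/2}$. Thus $\rho_N(t)\ge c/N$ for $t\ge1$.

A unit offset applied to neuron 1 alone gives $\gamma_N(t)\ge c$ in the same way, and (A6) gives $\gamma_N\le C$. The assertion about $S_N$ therefore follows from Eq. (6).

It remains to prove the lower bound in Eq. (6) when $\kappa<2$.

### C.1 Amplification at every scale

**Lemma 2.** *For every $\varepsilon_1>0$ and all sufficiently large $x$, there are initial data with*

$$\mathbb P(\tau_x<\infty)\ge e^{|\nu_0|}x^{-\kappa-\varepsilon_1}.$$

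*In particular, $|\nu_0|\le(\kappa+\varepsilon_1)\log x$.*

*Proof.* Let $f(x)$ be the supremum over initial data of

$$\mathbb E\big[e^{|\nu_{\tau_x}|-|\nu_0|};\ \tau_x<\infty\big]. \tag{C1}$$

By (A6) and (B3), $|\nu_{\tau_x}|\le x^{-\lambda_0/L}|\nu_0|+\Gamma_{\tau_x}$. Split according to the unit interval containing $\tau_x$ and apply the Cauchy–Schwarz inequality. This gives $\mathbb E[e^{s\Gamma_{\tau_x}};\tau_x<\infty]\le C_s$ for every $s$. So for any $\epsilon\in(0,1)$, the quantity (C1) is at most

$$C_\epsilon\exp\big[-(1-x^{-\lambda_0/L})|\nu_0|\big]\,\mathbb P(\tau_x<\infty)^{1-\epsilon}. \tag{C2}$$

In particular, $f$ is finite.

Restart at $\tau_x$ with the data $(r,\xi/x)$. The strong Markov property gives $f(xy)\le f(x)f(y)$.

Suppose $f(x)\le x^{-p}$ for some $x>1$ and $p>\kappa$. Then $\mathbb P(\tau_{x^n}<\infty)\le e^{|\nu_0|}x^{-np}$ for all $n$ and all data, contradicting Eq. (5). Hence $f(x)\ge x^{-\kappa}$ for every $x>1$.

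Choose data for which (C1) is at least $x^{-\kappa}/2$. For large $x$, (C2) first gives $|\nu_0|\le C\log x$, so that $x^{-\lambda_0/L}|\nu_0|\le1$. It then gives the claim when $\epsilon$ is small. ∎

### C.2 Sensitivity from arbitrary initial states

**Lemma 3.** *Fix $M,\varepsilon>0$. Start two infinite ensembles from the same law $\hat\nu$ with $|\hat\nu|\le M$. Give them offsets $\pm\delta$ and the same common noise. Let $D=\mu^+-\mu^-$ be the difference of their means. For small $\delta$, uniformly in $\hat\nu$,*

$$\mathbb P\Big(\sup_{t\le2\log^2(1/\delta)}D(t)\ge\delta^\varepsilon\Big)\ge\delta^{\kappa+\varepsilon}.$$

*Proof.* Take a small $\eta<1/(4L)$, and set

$$x=\delta^{-1/(1-L\eta)},\qquad \ell=\log x,\qquad T_0=\eta\ell,\qquad T_1=\ell^2.$$

Call an event negligible if its probability is smaller than every negative power of $x$.

Use the data of Lemma 2 as a *reference* ensemble $r,\mu,Y$, with $\varepsilon_1\le1$ to be chosen. The events $\{T_1<\tau_x<\infty\}$ and $\{\sup_{t\le T_1}\Gamma_t>\ell^{2/3}\}$ are negligible.

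*Step 1: following the reference.* Run the lower ensemble with common noise $B_0$ until $T_0/2$. With matching private noises, (A1) gives $\langle|r^--r|\rangle\le3/\lambda_0$ at that time. Afterwards force it to follow the reference.

This produces the ensemble with offset $-\delta$ for a shifted common noise. The shift has $A\le C+C\delta^2T_1\le C'$. Give the upper ensemble the same shifted noise. By (A7), it suffices to treat this pair, at an arbitrarily small loss in the exponent.

For $t\ge T_0$ we have

$$\langle|r^--r|\rangle\le Cx^{-\lambda_0\eta/2},\qquad \langle|r^+-r^-|\rangle=D .$$

*Step 2: comparison of kernels.* Equation (A1) gives

$$D(t)=\int_0^t\tilde k(t,s)[\tilde\varphi(s)D(s)+2\delta]\,ds,\qquad \tilde k=\langle\tilde J\rangle. \tag{C3}$$

Consider a path of $B_0$ for which $D\le x^{-\eta}$ throughout $[0,T_1]$. On $[T_0,T_1]$ we then have $\langle|r^\pm-r|\rangle\le\varrho$, where $\varrho=Cx^{-\eta\min(1,\lambda_0/2)}$. By (A4) and (H2), for $T_0\le s\le t\le T_1$,

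$$|\tilde k\tilde\varphi-k\varphi|(t,s)\le e(s):=C\varrho^{1/2-1/q}+L\,1\{\mu(s)\text{ is within }\varrho\text{ of a kink}\}.$$

To bound the time spent near a kink, apply Itô's formula to $\psi(\mu)$. Choose $\psi''$ to be the indicator of the $\varrho$-neighborhood of the kink, with $|\psi'|\le\varrho$. Outside a negligible event, $\mu$ and its drift are bounded by $C\ell$, and the martingale term is bounded by $\varrho\ell^2$. The occupation time is therefore at most $C\varrho\ell^3$.

Hence there is $\eta_1>0$, independent of $\varepsilon_1$, such that outside a negligible event

$$\int_{T_0}^{T_1}e(s)\,ds\le x^{-\eta_1}. \tag{C4}$$

*Step 3: comparison of solutions.* On $[T_0,T_1]$, let $\mathcal K$ and $\mathcal K_1$ be the Volterra operators with kernels $k\varphi$ and $\min(k\varphi,\tilde k\tilde\varphi)$. Put

$$Q=(1-\mathcal K)^{-1}1,\qquad Q_1=(1-\mathcal K_1)^{-1}1\le Q,\qquad Q^*(t)=\sup_{T_0\le s\le t}Q(s).$$

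Equations (A5) and (C3) give $Y\le Y(T_0)Q$ and $D\ge c\delta Q_1$.

Let $K(t,s)$ be the response $Y(t)$ obtained by restarting Eq. (4) along the reference at time $s$ with $\xi=1$. Put $K^*(s)=\sup_{t\ge s}K(t,s)$. By (A5),

$$(1-\mathcal K)^{-1}g(t)=g(t)+\int_{T_0}^tK(t,s)\varphi(s)g(s)\,ds .$$

Since $Q-Q_1=(1-\mathcal K)^{-1}(\mathcal K-\mathcal K_1)Q_1$, Eq. (C4) yields

$$D(t)\ge c\delta\Big[\frac{Y(t)}{Y(T_0)}-x^{-\eta_1}X\Big],\qquad X=Q^*(T_1)+L\int_{T_0}^{T_1}K^*(s)Q^*(s)\,ds. \tag{C5}$$

*Step 4: control of the error.* The variable $X$ depends only on the reference. Fix $p\in(1,\kappa)$, and let $A_s=\{\sup_{t\le s}\Gamma_t\le\ell^{2/3}\}$.

On $A_s$ with $s\ge T_0$, the conditional $p$th moment of $K^*(s)$ given the past is at most $Ce^{|\nu_s|}\le x^{o(1)}$. The variable $Q^*(s)$ is determined by the past, and

$$Q^*(s)\le1+L\int_{T_0}^sK^*(y)\,dy .$$

Two applications of Minkowski's inequality and conditioning therefore give

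$$\mathbb E[(Y(T_0)X)^p;A_{T_1}]\le x^{o(1)}\,\mathbb EY(T_0)^p\le e^{|\nu_0|}x^{o(1)} .$$

Choose $p$ close to $\kappa$ and $\varepsilon_1$ small, so that $p(1+\eta_1/2)>\kappa+\varepsilon_1$. By Lemma 2 and Markov's inequality, the following hold together with probability at least $\frac12x^{-\kappa-\varepsilon_1}$:

$$T_0\le\tau_x\le T_1,\qquad Y(T_0)X\le x^{1+\eta_1/2},\qquad\text{Eq. (C4)}.$$

Suppose that on this event $D\le x^{-\eta}$ throughout $[0,T_1]$. Since $Y(T_0)\le x^{L\eta}$, Eq. (C5) gives $D(\tau_x)\ge\frac c2\delta x^{1-L\eta}=\frac c2$, a contradiction for large $x$. So $D$ exceeds $x^{-\eta}$ on this event.

Taking $\eta$, $\varepsilon_1$ and the loss in (A7) small proves the lemma. ∎

### C.3 Transfer to the finite ensemble

Fix a small $\varepsilon$ and let $\delta=N^{-1/2+\varepsilon}$. Write $R^{(a)}$ for the population rate when all neurons receive the offset $a$ during $I=[t_0,t_0+T]$.

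For a fixed large $M$, we have $N^{-1}\sum_ir_i(t_0)^2\le M^2$ with probability at least $1/2$. Condition on such a configuration. Start the two ensembles of Lemma 3 from its empirical distribution.

Let $r_i^\pm$ start at $r_i(t_0)$, with the private noises of neuron $i$ and the drives of those two ensembles. Given $B_0$, the neurons in each family are independent. Their average $R^\pm$ has conditional mean $\mu^\pm$.

Except on a set of paths of $B_0$ with probability smaller than every negative power of $N$, (A6) bounds the second moments of both ensembles on $I$ by $N^{o(1)}$. The drive cancels in the equation for $r_i^\pm-\mu^\pm$. Integrating that equation, and using independence and Doob's inequality, gives

$$\Big\langle\sup_I|R^\pm-\mu^\pm|^2\Big\rangle\le N^{-1+o(1)},\qquad \sum_i\Big\langle\sup_I|r_i^\pm-\mu^\pm|^2\Big\rangle\le N^{1+o(1)} .$$

The averages that omit neuron $i$ satisfy

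$$R_i^\pm-\mu^\pm=\frac{N(R^\pm-\mu^\pm)-(r_i^\pm-\mu^\pm)}{N-1}.$$

So, with conditional probability tending to one, $|R_i^\pm-\mu^\pm|\le\delta/L$ for all $i$ throughout $I$.

On this event $\Phi(\mu^+)+\delta\le\Phi(R_i^+)+2\delta$. Order preservation gives $R^{(2\delta)}\ge R^+\ge\mu^+-\delta$. Similarly, $R^{(-2\delta)}\le\mu^-+\delta$.

Since $D'\ge-LD$, a gap $\delta^\varepsilon$ remains at least $e^{-L}\delta^\varepsilon$ for one unit of time. Lemma 3 therefore gives, after removing the conditioning,

$$\int_I\mathbb P\big(R^{(2\delta)}-R^{(-2\delta)}\ge c\delta^\varepsilon\big)\,dt\ge c\delta^{\kappa+\varepsilon}. \tag{C6}$$

Divide $[-2\delta,2\delta]$ into $n\le N^{2\varepsilon}$ equal steps of length $\delta_1\le(NT)^{-1/2}$. Put $y=c\delta^\varepsilon/n\ge N^{-3\varepsilon}$.

An offset $a$ with $|a|\le2\delta$ is a shift of $B_0$ with bounded $A$. An offset $\delta_1$ is a shift of the private noises with $A\le\sigma^{-2}$, and that shift leaves $\langle R\rangle$ unchanged. Two uses of (A7), followed by Chebyshev's inequality, give

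$$\begin{aligned}\mathbb P(R^{(a+\delta_1)}-R^{(a)}\ge y)&\le C\,\mathbb P(R^{(\delta_1)}-R\ge y)^{1-\varepsilon}\\&\le C\,\mathbb P(|R-\langle R\rangle|\ge y/2)^{(1-\varepsilon)^2}\le C(\rho_N/y^2)^{(1-\varepsilon)^2}.\end{aligned}$$

The event in (C6) requires an increment of at least $y$ in one of the $n$ steps. A union bound and Jensen's inequality on $I$ now give

$$\frac1T\int_I\rho_N\,dt\ge N^{-\kappa/2-O(\varepsilon)},$$

uniformly in $t_0$. Since $\varepsilon$ is arbitrary, Theorem 2 follows. ∎

## Appendix D: Evaluation of the exponent

### D.1 Proof of Theorem 3

We use two standard results. In this subsection a hat denotes the Laplace transform.

- *Paley–Wiener theorem* [21]. If $e\in L^1(0,\infty)$ and $1+\hat e$ has no zero in $\operatorname{Re}s\ge0$, then $1/(1+\hat e)=1+\hat f$ for some $f\in L^1$.
- *Boué–Dupuis inequality* [22]. For a Brownian motion $\tilde B$, a bounded measurable path functional $V$, and an adapted $u$ of finite expected energy,

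$$\log\mathbb Ee^{V(\tilde B)}\ge\mathbb E\Big[V\Big(\tilde B+\int u\Big)-\frac12\int u^2\Big]. \tag{D1}$$

The plan is to hold the ensemble near its unstable state, at a cost per unit time that tends to the growth rate of perturbations there.

*Step 1: the unstable mode.* Put $g=\Phi'(m^\circ)$. Since the loop gain exceeds one, there is a unique $\omega>0$ with $g\hat k^\circ(\omega)=1$.

The function $k^\circ$ is strictly decreasing, because $b'<0$. Hence $\operatorname{Im}\hat k^\circ(s)\ne0$ whenever $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ne0$. So $\omega$ is the only zero of $1-g\hat k^\circ$ in that half-plane, and it is simple.

We have

$$(1-g\hat k^\circ)\frac{s+\omega}{s-\omega}=1+\hat e,\qquad e(t)=2\omega g\int_0^\infty k^\circ(t+y)e^{-\omega y}dy-gk^\circ(t).$$

Let $f$ be given by the Paley–Wiener theorem. It is bounded, since $f=-e-e*f$. Taking inverse transforms gives

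$$f-gk^\circ-gk^\circ*f=-2\omega e^{-\omega t}. \tag{D2}$$

*Step 2: the cost.* Put $v_t=\int_0^tf(t-s)\,d\tilde B_s$ and $dX=d\tilde B+v_t\,dt$. Start from $\nu^\circ$ and apply the drive $\Phi(m^\circ)\,dt+\sqrt\zeta\,dX$. The result solves Eq. (3) with

$$B_0=\tilde B+\int u_t\,dt,\qquad u_t=v_t-\frac{\Phi(\mu(t))-\Phi(m^\circ)}{\sqrt\zeta}.$$

Let $r^\circ$ be the stationary neuron with the same initial value and private noises. Its additive noise amplitude differs from $\sigma$ by $O(\zeta)$. Thus $z=(r-r^\circ)/\sqrt\zeta$ satisfies

$$dz=\tilde bz\,dt+\tilde\Sigma z\,dW+dX+O(\sqrt\zeta)\,dB .$$

Let $\chi$ solve the same equation from zero, with the derivatives at $r^\circ$ as slopes and without the last term.

Itô's formula bounds $\mathbb E|z|^q$ and $\mathbb E|\chi|^q$ uniformly in $t$ and in small $\zeta$. In particular, $\mathbb E|r-r^\circ|=O(\sqrt\zeta)$. The computation leading to (A4) then gives $\sup_t\mathbb E(z-\chi)^2\to0$ as $\zeta\to0$.

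We also have $\langle\chi(t)\rangle=\int_0^tk^\circ(t-s)\,dX_s$. By the differentiability of $\Phi$ at $m^\circ$, the $q$th moment bound and (D2),

$$u_t=-2\omega\int_0^te^{-\omega(t-s)}d\tilde B_s+o(1)$$

in $L^2$, uniformly in $t$. Therefore $\frac12\mathbb Eu_t^2\le\omega+o(1)$.

*Step 3: the growth.* Let $y^\circ$ solve $y^\circ=e^{-Lt}+gk^\circ*y^\circ$. The renewal theorem gives $y^\circ(T)\ge ce^{\omega T}$.

Fix $T$ and take $\xi(0)=1$. By (A2) and (A5), $Y(t+\cdot)/Y(t)$ dominates the solution on $[0,T]$ of the Volterra equation with source $e^{-Ls}$ and the time-shifted kernel $k\varphi$.

Under our drive, this bounded kernel converges to $gk^\circ$ in $L^1(\mathbb P)$, uniformly in its time arguments. This follows from (A4) and the continuity of $\Phi'$ at $m^\circ$. The solution lies between $e^{-LT}$ and $e^{LT}$, so Gronwall's inequality gives

$$\mathbb E\log\frac{Y(t+T)}{Y(t)}\ge\omega T-C-o(1),$$

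uniformly in $t$, with $C$ independent of $T$.

Now apply (D1) to the bounded functional $p\log Y(nT)$. For the original Brownian input,

$$\log\mathbb EY(nT)^p\ge n\,[(p-1)\omega T-pC-o(1)].$$

For any $p>1$, the bracket is positive if $T$ is large and then $\zeta$ is small. Thus $\kappa\le p$ for small $\zeta$. Since $\kappa>1$, the theorem follows. ∎

### D.2 Proof of Theorem 4

Here

$$d\mu=v(\mu)\,dt+\sqrt\zeta\,dB_0,\qquad Y(t)=\exp\int_0^tv'(\mu)\,ds .$$

The stationary density of $\mu$ is $\pi\propto\exp(2\zeta^{-1}\int v)$. The Feynman–Kac formula gives

$$\mathbb E_\pi Y(t)^p=(\sqrt\pi,e^{-t\mathcal H_p}\sqrt\pi),\qquad \mathcal H_p=-\frac\zeta2\partial_m^2+\frac{v^2}{2\zeta}-\Big(p-\frac12\Big)v' .$$

The potential grows quadratically. So $\mathcal H_p$ has a lowest eigenvalue $E(p)$ with a positive eigenfunction.

Let $\kappa_1$ be the right side of Eq. (7). The Rayleigh principle gives $E(p)>0$ for $\frac12<p<\kappa_1$, and $E(p)<0$ for $p>\kappa_1$.

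If $p>\kappa_1$, then $\mathbb E_\pi Y(t)^p\to\infty$. Since $\int e^{|m|}\pi\,dm<\infty$, Eq. (5) gives $\kappa\le\kappa_1$.

If $\frac12<p<\kappa_1$, then $\mathbb E_\pi Y(t)^p$ decays exponentially. Since $|Y'|\le LY$, it follows that $\mathbb E_\pi\sup_tY^p<\infty$.

To treat a fixed initial mean $m$, wait until $t_m=1+\lambda_1^{-1}\log(1+|m|)$. The amplification up to that time is at most polynomial in $|m|$.

Removing the bounded drift $\Phi$ on $[0,t_m]$ gives an Ornstein–Uhlenbeck process, with a Girsanov density whose moments are polynomial in $|m|$. The density of that process at time $t_m$ is at most $Ce^{C|y|}\pi(y)$. By Hölder's inequality, for every $s>1$ and $V\ge0$,

$$\mathbb E_mV(\mu(t_m))\le C(1+|m|)^C\|V\|_{L^s(\pi)} .$$

Taking $V(y)=\mathbb E_y\sup_tY^{p/s}$ shows that $p/s\le\kappa$. Hence $\kappa=\kappa_1$.

The criterion for finiteness is immediate from Eq. (7). Multiplying $\zeta$ by $s\ge1$ changes the numerator by a factor between $1/s$ and $s$, which proves continuity.

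Finally, normalize $\|\psi\|_2=1$ and put $y=\|\psi'\|_2$. Since $\int\Phi'\le1$ and $\|\psi\|_\infty^2\le y$, we have $\int v'\psi^2\le y-\lambda_1$. The quotient in Eq. (7) is therefore at least $\zeta y^2/[2(y-\lambda_1)]\ge2\lambda_1\zeta$. ∎
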